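# Storage capacity: an elementary proof of the endpoint bracket

Claude

*Autonomous unpublished manuscript*

*Symmetric zero-diagonal networks and uniformly sampled distinct memories*

Let $p_n(m)$ be the probability that $m$ distinct uniform patterns in $\{-1,1\}^n$ are all strict fixed points of one real symmetric zero-diagonal network with free fields. Let $\alpha_-$ and $\alpha_+$ be the lower and upper critical values of the load $m/n$. This note proves

$$\boxed{\,1\le\alpha_-\le\alpha_+\le2,\qquad p_n\!\left(n+\left\lfloor\frac{n}{6\log n}\right\rfloor\right)\longrightarrow1.\,}$$

The bracket is the main theorem, R1, of the report *Storage capacity* [SC]. Every assertion of R1 is proved below, including $p_n(n)\to1$ and the finite upper bound. The same argument gives the report's stronger storage result R2, with the constant $55296$ replaced by $6$. The exact endpoints are not determined.

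The difficult assertion in R1 is storage at $m=n$, which [SC] obtains from the invertibility of square random sign matrices. Here no square random sign matrix is inverted. We pass to slightly more than $n$ patterns, where full row rank follows from a one-line count, and bound all the margins by iterating one Cauchy–Schwarz inequality. No singularity theorem, singular-value estimate or concentration theorem is used.

**Q1.** Why can $n$ patterns be stored?

**Q2.** Why does storage fail above load two?

**Q3.** What has been simplified?

Table 1: The report and this note.

| Assertion | In [SC] | Here |
|---|---|---|
| $p_n(n)\to1$ | Projection rule and rank estimates for $n$ square sign matrices | Special case of L1 |
| Storage above $n$ | Separate argument; excess $n/(55296\log n)$ | L1; excess $n/(6\log n)$ |
| Finite upper bound | Cover's count plus a collision term | Cover's count, proved in U1; no collision term |

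## Model and endpoint definitions

Let $n\ge2$ and $1\le m\le2^n$. A network is a pair $(J,h)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $J=J^\top$ and $J_{ii}=0$. It *stores* the patterns $s^1,\dots,s^m\in\{-1,1\}^n$ if every margin is positive:

$$s_i^\mu\big((Js^\mu)_i+h_i\big)>0\qquad(1\le i\le n,\ 1\le\mu\le m).$$

Thus $p_n(m)$ is the probability that some network stores a uniform $m$-element subset of $\{-1,1\}^n$. The endpoints are

$$\alpha_-=\sup\{u>0:p_n(\lfloor un\rfloor)\to1\},\qquad \alpha_+=\inf\{u>0:p_n(\lfloor un\rfloor)\to0\}.$$

Deleting a random element of a uniform set leaves a uniform set and preserves storage. Hence $p_n(m)$ is nonincreasing in $m$, and $\alpha_-\le\alpha_+$.

Write $S=[s^1\ \cdots\ s^m]$, and let $x_1,\dots,x_n\in\{-1,1\}^m$ be the **rows** of $S$. Norms are Euclidean, projections are orthogonal, and $\log$ is the natural logarithm.

## Q1 · Storage construction

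**Q1. Why can $n$ patterns be stored?**

### L1. Storage at and beyond $n$

For all integers $n\ge2$, $n\le m\le2^n$ and $r\ge1$,

$$1-p_n(m)\le\binom m2 2^{-n}+2^{n-m}+nm\left(\frac{r\,(m-n+3r+4)}{m}\right)^{r}.\tag{1}$$

Consequently $p_n(M_n)\to1$ for $M_n=n+\lfloor n/(6\log n)\rfloor$, and therefore $p_n(n)\to1$.

**Proof strategy**

1. Reduce storage to a coordinatewise bound on each row of $S$, projected away from the other rows (L2).
2. Perform this projection one row at a time, gaining a factor in the $2r$-th moment at each step (L3).

### L2. Margins of the inverse covariance network

Suppose that $x_1,\dots,x_n$ are linearly independent. Let $z_i$ be the projection of $x_i$ onto $\{x_j:j\ne i\}^\perp$. If $|z_{i\mu}|<1$ for all $i,\mu$, then the patterns are stored by

$$J=\operatorname{diag}(W)-W,\qquad h=0,\qquad\text{where } W=(SS^\top)^{-1}.$$

**Proof.** The matrix $J$ is symmetric with zero diagonal, and $W_{ii}>0$. Row $i$ of $WS$ is $\sum_jW_{ij}x_j$. Since $(WS)S^\top=I$, this row is orthogonal to every $x_j$ with $j\ne i$. It therefore equals its own projection onto $\{x_j:j\ne i\}^\perp$, which is $W_{ii}z_i$. Hence

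$$s_i^\mu(Js^\mu)_i=W_{ii}-s_i^\mu(WS)_{i\mu}=W_{ii}\,(1-s_i^\mu z_{i\mu})>0.\qquad\blacksquare$$

This is the classical relation between an inverse covariance matrix and regression residuals. The idea of using it for storage comes from the outline of R2 in [SC].

### L3. Contraction by one random row

Let $Q$ be the projection onto a fixed $d$-dimensional subspace $V\subseteq\mathbb R^m$. Let $x$ be uniform in $\{-1,1\}^m$, and let $Q'$ be the projection onto $V\cap x^\perp$. For every $v\in\mathbb R^m$ and every integer $r\ge1$,

$$\mathbb E\,\|Q'v\|^{2r}\le\left(1-\frac{r}{d+3r+2}\right)\|Qv\|^{2r}.$$

**Proof.** Since $Q'=Q'Q$, we may replace $v$ by $Qv$ and rescale, so assume that $v$ is a unit vector in $V$. Put

$$a=\langle v,x\rangle^2,\qquad b=\|Qx\|^2,\qquad c=b+ra.$$

Then $0\le a\le b$, because $\langle v,x\rangle=\langle v,Qx\rangle$. Read $0/0$ as $0$.

Passing from $V$ to $V\cap x^\perp$ removes the direction $Qx$, so $\|Q'v\|^2=1-a/b$. For $0\le t\le1$ we have $(1-t)^r\le(1+t)^{-r}\le(1+rt)^{-1}$. Therefore

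$$\|Q'v\|^{2r}\le1-r\,\frac ac.\tag{2}$$

Now $c=x^\top Bx$ with $B=Q+rvv^\top$, a positive semidefinite matrix. A product of four coordinates of $x$ has mean one if its indices pair up, and mean zero otherwise. Expanding gives

$$\mathbb E(ac)=\operatorname{tr}B+2v^\top Bv-2\sum_\mu v_\mu^2B_{\mu\mu}\le(d+r)+2(1+r)=d+3r+2.$$

By Cauchy–Schwarz,

$$1=(\mathbb Ea)^2\le\mathbb E(a/c)\,\mathbb E(ac)\le(d+3r+2)\,\mathbb E(a/c).$$

Taking expectations in (2) finishes the proof. $\blacksquare$

### Proof of L1

Sample the $m$ patterns independently and uniformly. Two of them coincide with probability at most $\binom m22^{-n}$, and conditionally on distinctness they form a uniform set. This accounts for the first term of (1). It remains to bound the probability that the hypothesis of L2 fails when the rows $x_i$ are independent uniform sign vectors.

**Rank.** A vector in a $k$-dimensional subspace is determined by $k$ suitably chosen coordinates. Such a subspace thus contains at most $2^k$ sign vectors (Odlyzko's observation [O]). So the rows are linearly dependent with probability at most

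$$\sum_{k=0}^{n-1}2^{k-m}<2^{n-m}.\tag{3}$$

This is the second term of (1).

**Residuals.** Fix $\mu$, and let $e_\mu\in\mathbb R^m$ be the coordinate vector. Let $Q_k$ be the projection onto $\{x_1,\dots,x_k\}^\perp$, and let $\chi_k$ indicate that $x_1,\dots,x_k$ are linearly independent. Start from $Q_0=I$ and $\chi_0=1$.

We have $\chi_{k+1}\le\chi_k$, and $Q_k$ has rank $m-k$ when $\chi_k=1$. Applying L3 conditionally on $x_1,\dots,x_k$, for $k=0,\dots,n-2$, gives

$$\mathbb E\big[\chi_{n-1}\|Q_{n-1}e_\mu\|^{2r}\big]\le\exp\left(-\sum_{k=0}^{n-2}\frac{r}{m-k+3r+2}\right)\le\left(\frac{m-n+3r+4}{m}\right)^r.\tag{4}$$

The last step uses $\sum_{j=A}^{A'}1/j\ge\log(A'/A)$ with $A=m-n+3r+4$ and $A'=m+3r+2\ge m$.

For a fixed vector $w$,

$$\mathbb E\langle w,x_n\rangle^{2r}\le1\cdot3\cdots(2r-1)\,\|w\|^{2r}\le r^r\|w\|^{2r}.\tag{5}$$

For the first inequality, expand the power and replace the signs by standard Gaussians. Odd moments still vanish and even moments do not decrease. The second inequality is AM–GM.

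Finally, $z_{n\mu}=\langle Q_{n-1}e_\mu,x_n\rangle$, and $x_n$ is independent of the earlier rows. By Markov's inequality, (5) and (4),

$$\Pr\{\chi_n=1,\ |z_{n\mu}|\ge1\}\le\mathbb E\big[\chi_{n-1}z_{n\mu}^{2r}\big]\le\left(\frac{r\,(m-n+3r+4)}{m}\right)^r.$$

By symmetry among the rows, the same bound holds for each $z_{i\mu}$. Summing over the $nm$ pairs $(i,\mu)$ gives the third term of (1).

**The limit.** Take $m=M_n$ and $r=\lceil2\log n\rceil$. The first two terms of (1) tend to zero. The base of the power tends to $1/3$, so the third term is $n^{2-2\log3+o(1)}$, which tends to zero because $\log3>1$. Monotonicity gives $p_n(n)\ge p_n(M_n)\to1$. $\blacksquare$

## Q2 · Nonstorage bound

**Q2. Why does storage fail above load two?**

As in [SC], a single neuron suffices. The count below is due to Schläfli and Cover [C], and its usual proof is included for completeness.

### U1. Sign vectors of a subspace

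Say that a subspace $V\subseteq\mathbb R^m$ *realizes* $\sigma\in\{-1,1\}^m$ if some $v\in V$ has $\sigma_\mu v_\mu>0$ for every $\mu$. If $\dim V\le d$, then $V$ realizes at most

$$C(m,d)=2\sum_{k=0}^{d-1}\binom{m-1}{k}$$

sign vectors. Here $\binom{m-1}k=0$ for $k\ge m$.

**Proof.** Induct on $m$. The claim is immediate if $m=1$, or if the last coordinate vanishes on $V$, which includes the case $d=0$.

Otherwise, delete the last coordinate from $V$ and from $V\cap\{v_m=0\}$. This gives subspaces $V'$ and $V''$ of $\mathbb R^{m-1}$, of dimensions at most $d$ and $d-1$. Every sign vector realized by $V$ extends one realized by $V'$. If $V$ realizes both extensions of $\sigma'$, then a convex combination of the two witnesses has last coordinate zero, so $V''$ realizes $\sigma'$. The count is therefore at most $C(m-1,d)+C(m-1,d-1)=C(m,d)$. $\blacksquare$

### U2. Main theorem: the endpoint bracket

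For all integers $n\ge2$ and $1\le m\le2^n$,

$$p_n(m)\le2^{1-m}\sum_{k=0}^{n-1}\binom{m-1}{k}.\tag{6}$$

Moreover,

$$p_n(n)\to1,\qquad p_n(2n)\le\tfrac12,\qquad p_n(\lfloor un\rfloor)\to0\quad\text{for each fixed }u>2.$$

In particular, $1\le\alpha_-\le\alpha_+\le2$.

**Proof strategy**

1. Condition on all but the last row, and count the last rows that permit storage.
2. Read the count as a binomial probability, and take the lower bound from L1.

**Proof.** List the distinct patterns in uniformly random order, and condition on $x_1,\dots,x_{n-1}$.

If two patterns agree in their first $n-1$ coordinates, then they differ in the last. Their margins at neuron $n$ are negatives of each other, so storage is impossible.

Otherwise all $2^m$ choices of $x_n$ give distinct patterns, so $x_n$ is conditionally uniform. Storage forces $x_n$ to be the sign vector of $\sum_{j<n}J_{nj}x_j+h_n\mathbf1$. Thus $x_n$ is realized by $\operatorname{span}(x_1,\dots,x_{n-1},\mathbf1)$, which has dimension at most $n$. Now U1 gives (6).

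The right side of (6) is $\Pr\{\mathrm{Bin}(m-1,\tfrac12)\le n-1\}$. It equals $1/2$ at $m=2n$ by symmetry. For $m=\lfloor un\rfloor$ with $u>2$, it tends to zero by Chebyshev's inequality. Hence $\alpha_+\le2$.

L1 gives $p_n(n)\to1$, and hence $\alpha_-\ge1$. $\blacksquare$

## Q3 · Comparison with earlier work

**Q3. What has been simplified?**

### Loads below one

The capacity question is posed by Hillar, Sohl-Dickstein and Koepsell [HSK]. They state the lower bound one, referring to the work on the projection rule in [PGD] and [KS], and they note Cover's upper bound two.

For a fixed load strictly below one, that rule already has a short proof, for which I claim no credit. Let $P$ project onto the span of the patterns. The matrix $J=P-\operatorname{diag}(P)$, with $h=0$, has margins $1-P_{ii}$. If $P_{ii}=1$, then $e_i$ lies in that span, so deleting row $i$ makes the columns of $S$ dependent. The count (3), transposed, gives

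$$1-p_n(m)\le n2^{m-n+1}+\binom m22^{-n}.$$

This yields $\alpha_-\ge1$, but it says nothing at $m=n$.

### Load one and beyond

At $m=n$, the augmented projection rule of [SC, C1] requires $n$ square sign matrices to be invertible simultaneously. A union bound then calls for a singularity probability of $o(1/n)$. Komlós's bound $O(n^{-1/2})$ is too weak for this, while the much deeper theorem of Kahn, Komlós and Szemerédi [KKS] suffices.

The present proof replaces that input by L3 and its iteration (4). It also makes separate arguments for R1 and R2 unnecessary. The report gives only an outline for R2, so the comparison with R2 concerns that outline and the stated constant.

Estimate (4) says that the kernel of a random sign matrix is delocalized. Results of this type are known by other methods; see Rudelson and Vershynin [RV] and Nguyen and Vu [NV]. Rank-one updates of random projections are also used to study sketching, for example in [DLLM] and [LR]. None of these results is used above. The contribution of this note is the short moment argument L3–(4) and the resulting proof of the storage theorem.

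## What remains open

Since $M_n/n\to1$, L1 does not show that $\alpha_->1$. The values of $\alpha_-$ and $\alpha_+$, and whether they coincide, are not settled here.
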